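# Null spectrum of the time-lagged covariance estimator for shuffled non-Gaussian returns with random volatilities or phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-Hermitian time-lagged covariance estimator is studied under a null hypothesis containing no model for the joint law of the assets. A given set of $T$ vectors is put in random order, and each vector is multiplied by an independent scalar (a volatility or a phase) which has a bounded density and is bounded away from zero and infinity. Under a logarithmic moment bound and two non-degeneracy conditions on the vectors, and for lags $o(T)$, the regularization of the log-determinant is proved to commute with the thermodynamic limit. Consequently the spectrum is asymptotically non-random given the vectors, rotationally symmetric and, for identically distributed scalars, independent of the lag. Jarosz's formula for the lagged spectrum in terms of the equal-time one is shown to bound the radial logarithmic potential of any shuffled data from above. For uniform phases, under the moment bound and a non-degenerate limiting equal-time spectrum, the formula is exact if and only if the dates have asymptotically equal leverages. The proof needs no sharp estimate of the least singular value. It also shows that bounded, continuously distributed diagonal noise regularizes any matrix which obeys the moment bound and is far from block triangular.

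## I. Introduction

The complex eigenvalues of a lagged covariance matrix can reveal temporal dependence only if one knows what they look like without it. For Gaussian white noise, Jarosz [1] found three properties: the spectrum is rotationally symmetric, it does not depend on the lag, and it is an explicit function of the equal-time spectrum (Sec. I A). Financial returns, however, have fat tails, nonlinear cross-dependence and varying volatility. This paper asks which of the three properties survive when the cross-sectional law is left unspecified (Sec. I B).

### A. Covariance estimators and their spectra

*Estimators.* For an $N\times T$ matrix of returns $R$, the equal-time and time-lagged covariance estimators (ETCE and TLCE) are
$$\mathbf c=\tfrac1T RR^\dagger,\qquad \mathbf c(t)=\tfrac1T RDR^\dagger,\qquad D_{ab}=\delta_{a+t,b},\quad 1\le t<T .$$
The indices of $D$ are not reduced modulo $T$.

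*Order of limits.* For an $n\times n$ matrix $H$, put
$$U_\eta(H)=\frac1{2n}\log\det(\eta^2+HH^\dagger).$$
The eigenvalue distribution of a matrix $K$ is $\mu_K=\frac1{2\pi}\nabla_z^2U_0(z-K)$. Planar diagrams and free probability only give access to $U_\eta$ with $\eta>0$. A sequence of random matrices $H$ will be called *regular* if
$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \mathbb E\,[U_\eta(H)-U_0(H)]=0 . \tag{1}$$
The bracket is nonnegative. This exchange of limits is assumed in Ref. [1, App. B 2], and it is the main difficulty in rigorous work on non-Hermitian spectra [2].

*The equal-time formula.* Let $\nu$ be the limiting eigenvalue distribution of $R^\dagger R/T$, which is the ETCE spectrum up to zero modes. Define
$$V_\nu(\rho)=\tfrac12\max_{0\le\alpha\le1}\int\log\big((1-\alpha)\rho^2+\alpha g^2\big)\,d\nu(g),\tag{2}$$
and let $\mu_\nu$ be the measure with logarithmic potential $V_\nu(|z|)$. It has mass $\alpha$ outside the radius $\rho$, where
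$$\alpha=\int\frac{g^2}{y^2+g^2}\,d\nu(g),\qquad \rho^2=\frac{\alpha y^2}{1-\alpha},\qquad y>0. \tag{3}$$
With $\alpha=-(N/T)M$, this is the relation between the $M$-transforms of the TLCE and ETCE in Ref. [1, Sec. II C 3], conjectured there to follow from rotational symmetry alone. The measure $\mu_\nu$ is the Haagerup–Larsen law [3, 4].

*Existing results.* Nowak and Tarnowski [5] rederived the white Gaussian case from Ref. [3]. Rigorous limit theorems are due to Bose and Hachem [6] and Yao and Yuan [7] for IID complex entries with bounded fourth moments, and to Bose and Hachem [8] for stationary Gaussian processes. The single ring theorem [9, 10] gives $\mu_\nu$ in the presence of a Haar unitary factor. General matrices are known to be regularized by a full Gaussian perturbation [11, 12]. All these models contain of order $T^2$ independent random variables. The model below contains one permutation and $T$ scalars.

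### B. The null model

*Definition.* Let $X$ be a deterministic real or complex $N\times T$ matrix, $\Pi$ a uniformly random permutation matrix, and
$$R=X\Pi\Sigma,\qquad \Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_T).$$

**(S)** The $\sigma_a$ are independent of each other and of $\Pi$. For a constant $L$,
$$|\sigma_a|\le L,\qquad \mathbb P(|\sigma_a-b|\le x)\le Lx\quad(b\in\mathbb C,\ x>0), \tag{4}$$
and $|\sigma_a|\ge1/L$. Either all $\sigma_a$ are real (*volatilities*), or each has a non-random modulus (*phases*).

The $\sigma_a$ need not be identically distributed. Exponential weights are therefore allowed, and so is, by conditioning, a persistent volatility factor independent of the rest, provided both are bounded away from zero and infinity.

The nonzero eigenvalues of $\mathbf c(t)$ are those of the $T\times T$ matrix
$$K=GY,\qquad G=\tfrac1T\Pi^\dagger X^\dagger X\Pi,\qquad Y=\Sigma D\Sigma^\dagger .$$

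*Assumptions on the data.* Let $B=G(1+G)^{-1}$. The following conditions do not depend on $\Pi$.

**(A1)** $\sup_T\frac1T\mathrm{Tr}\log^2(1+G)<\infty$.

**(A2)** $\lim_{x\to0}\limsup_T\frac1T\#\{a:B_{aa}<x\}=0$. That is, few dates are negligible.

**(A3)** $\liminf_T\frac1T\sum_{a\ne b}|B_{ab}|^2>0$. That is, the dates are not asymptotically orthogonal.

If $\limsup N/T<1$, then (A3) follows from (A2). Indeed, by the Hoffman–Wielandt inequality, the sum in (A3) is at least the sum of the $T-N$ smallest $B_{aa}^2$. In general (A3) cannot be dropped. For $G=1$, $t=1$ and unit phases, $K$ is nilpotent but differs by rank one from a unitary cyclic shift, so (1) fails for $|z|<1$.

*Examples.* A random $X$ with exchangeable columns, in particular IID ones, has the same law as $X\Pi$. It is treated by conditioning, when the assumptions hold almost surely. If they hold only in the sense that (A1) and (A2) hold in expectation and $\limsup N/T<1$, Skorokhod's representation reduces to that case along subsequences.

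(i) If $\frac1T\mathrm{Tr}\,G^2$ is bounded, (A2) only requires that few columns have squared norm much smaller than $T$, because $B_{aa}\ge G_{aa}^2/(G+G^2)_{aa}$. Adding market modes of rank $o(T)$ affects neither (A2) nor (A3).

(ii) Take IID Lévy stable entries with $N/T\to r\in(0,1)$, scaled so that the largest entry of a column is of order $\sqrt T$. Then (A1) holds in expectation, since $\mathrm{Tr}\,G^p\le\sum_aG_{aa}^p$ for small $p$. So does (A2), since before shuffling $B_{aa}\ge\max_i|X_{ia}|^2/(T+\sum_b|X_{ib}|^2)$.

(iii) Circularly symmetric complex white noise carries uniform phases automatically.

## II. Results

Below, $s_1\ge s_2\ge\dots$ are singular values, $A_{IJ}$ is the submatrix with rows $I$ and columns $J$, and $\|\zeta\|_\infty=\max_a|\zeta_a|$. Constants $C,c>0$ do not depend on the dimension.

**Theorem 1 (exchange of limits).** Assume (S), (A1)–(A3) and $t=o(T)$. Then $z-K$ is regular for every $z\neq0$.

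**Theorem 2 (null spectrum).** Under the same assumptions, there are non-random, rotationally symmetric probability measures $m_T$ such that
$$\int\varphi\,d\mu_K-\int\varphi\,dm_T\to0\quad\text{in probability}$$
for every bounded continuous $\varphi$. If the $\sigma_a$ are IID, $m_T$ can be chosen independent of $t$. If, for every $z\ne0$, the singular value distribution of $z-K$ converges in probability to a non-random $\nu_z$, then $\mu_K$ converges in probability to the measure with potential $\int\log s\,d\nu_z(s)$.

Thus, within these assumptions, fat tails and cross-sectional dependence cannot produce an asymmetric spectrum.

The third Gaussian property is more fragile. Let $\nu_T$ be the eigenvalue distribution of $G$. Define the *leverages*
$$\ell_a(y)=\big[G^2(y^2+G^2)^{-1}\big]_{aa},$$
and let $v_T(y)$ be their empirical variance over $a$. The radial potential of the eigenvalues is
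$$\bar U(\rho)=\int\log\max(|w|,\rho)\,d\mu_K(w).$$
Put $C_T=4(T+1)^7\binom Tt$, which is $e^{o(T)}$ when $t=o(T)$.

**Theorem 3 (the equal-time formula).**

(i) For any $X$, $\Sigma=1$ and $\rho>0$,
$$\mathbb E\exp\big[2T\big(\bar U(\rho)-V_{\nu_T}(\rho)\big)\big]\le C_T .$$

(ii) If moreover $v_T(y)\ge v>0$, and $\rho$ is given by (3) for $\nu_T$, then
$$\mathbb P\big(\bar U(\rho)>V_{\nu_T}(\rho)-c\big)\le C\,C_Te^{-cT},$$
where $c$ and $C$ depend only on $v$.

(iii) Assume (A1), $t=o(T)$, and $\nu_T\to\nu$ with $\nu$ not a point mass. Let the $\sigma_a$ be IID and uniform on the unit circle. Then $\mu_K\to\mu_\nu$ in probability if and only if $v_T(y)\to0$ for every $y>0$. The "only if" part also holds for $\Sigma=1$.

Theorem 1 comes from a general mechanism. Call an $n\times n$ matrix $A$ *$(\delta,\kappa)$-irreducible* if $A_{S^cS}$ has at least $2\kappa n$ singular values $\ge\kappa$ whenever $\delta n\le|S|\le(1-\delta)n$.

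**Theorem 4 (diagonal noise).** Let $A$ be a sequence of deterministic $n\times n$ matrices with $\sum_j\log^2(1+s_j(A))\le Cn$. Suppose that for every $\delta>0$ there is $\kappa>0$ such that $A$ is $(\delta,\kappa)$-irreducible for large $n$. If $\sigma_a$ are independent complex variables satisfying (4), then $z-A-\mathrm{diag}(\sigma)$ is regular for every $z\in\mathbb C$.

The external results used in the proofs are listed in the Appendix.

## III. Exchange of limits

### A. Outline

The proof has three parts.

1. Some small diagonal perturbation makes $|\det H|$ nearly as large as its regularized version, minimized over diagonal similarities (Step 1).
2. For an irreducible matrix this minimization gains almost nothing (Step 2).
3. A random point is nearly a local maximum of the logarithm of a polynomial's modulus, so the perturbation can be removed (Steps 3 and 4).

Steps 5–7 adapt this to the TLCE.

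Step 1 is a case of the capacity inequalities of Gurvits [13] and of Anari and Oveis Gharan [14]; see also Ref. [15]. A short proof is included. Han and Song [16] have recently applied Gurvits's permanent bound to the second moment of the determinant for matrices with a variance profile. Diagonal similarities are the imaginary gauge fields of Hatano and Nelson [17].

### B. Deterministic estimates

For $d\in\mathbb R^n$, regarded as a diagonal matrix, and $0<\eta<1$, define
$$H_d=e^{-d/2}He^{d/2},\qquad \phi(d)=\log\det(\eta^2+H_dH_d^\dagger).$$

*Step 1: Capacity.*

**Lemma 1.** For every $n\times n$ matrix $H$,
$$\max_{\|\zeta\|_\infty\le\sqrt\eta}|\det(H+\mathrm{diag}\,\zeta)|^2\ \ge\ (1+\eta)^{-n}\inf_de^{\phi(d)} .$$

*Proof.* The average of the squared determinant over independent uniform $\zeta_a$ of modulus $\sqrt\eta$ is $Z=\sum_S\eta^{n-|S|}|\det H_{SS}|^2$. Consider
$$q(x,x')=\det\big(\eta\,\mathrm{diag}\,x+H\,\mathrm{diag}(x')H^\dagger\big)=\sum_{|I|=|J|}\eta^{n-|I|}|\det H_{IJ}|^2\prod_{a\notin I}x_a\prod_{b\in J}x'_b .$$
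Put $q_0=q$ and $q_k=(\partial_{x_k}+\partial_{x'_k})q_{k-1}|_{x_k=x'_k=0}$. Then $q_n=Z$. Each $q_k$ is multi-affine, has nonnegative coefficients, and is real stable or zero (App. 1).

For positive values of the other variables, therefore, $q_{k-1}=a_0+a_1x_k+a_2x'_k+a_3x_kx'_k$ with $a_0a_3\le a_1a_2$. For $0<\beta<1$ this gives
$$\inf_{u>0}\frac{q_{k-1}((1-\beta)u,\beta u)}{u}=(1-\beta)a_1+\beta a_2+2\sqrt{\beta(1-\beta)a_0a_3}\ \le\ a_1+a_2=q_k .$$
By induction, $Z\ge\inf_{u>0}q((1-\beta)u,\beta u)/\prod_au_a$. Take $\beta=1/(1+\eta)$ and $u=e^d$. ∎

*Step 2: Diagonal similarities.* Define
$$\mathrm{cost}(S)=\sum_{j\le|S|}\log(1+s_j(H)^2)-2\log|\det H_{SS}| .$$

**Proposition 2.** Given $\varepsilon,\delta,\kappa,\lambda\in(0,\frac12)$ and $C_0>0$, there is $\eta_1>0$, independent of $n$, with the following property. Suppose that $H$ is $(\delta,\kappa)$-irreducible, that $|U_0(H)|,|U_1(H)|\le C_0$, and that $\mathrm{cost}(S)\le\varepsilon n$ whenever $|S|\le\delta n$. Then
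$$\max_{\|\zeta\|_\infty\le\lambda}U_0(H+\mathrm{diag}\,\zeta)\ \ge\ U_{\eta_1}(H)-3\varepsilon. \tag{5}$$

*Proof.* Let $h_a$ be the columns of $H$ and $M_a=\eta^2e_ae_a^\dagger+h_ah_a^\dagger\ge0$. With $M=\sum_ae^{d_a}M_a$, one has $\phi(d)=\log\det M-\sum_ad_a$.

Put $\psi=\phi-\phi(0)$. This function is unchanged when a constant is added to $d$. It is convex, because $\det M$ is a positive combination of exponentials of linear forms in $d$. For $a\ne b$,
$$\partial_a\partial_b\psi=-e^{d_a+d_b}\,\mathrm{Tr}(M^{-1}M_aM^{-1}M_b)\le0 .$$
Hence $\psi$ is submodular, and $\psi(d)\ge\psi(\max(d,x))+\psi(\min(d,x))$ for every constant $x$.

Let $x_-$ and $x_+$ be the $\lceil\delta n\rceil$-th smallest and largest entries of $d$, and let $d^0$ be $d$ clipped to $[x_-,x_+]$. Then
$$\psi(d)\ge\psi(\max(d,x_+))+\psi(d^0)+\psi(\min(d,x_-)). \tag{6}$$

(a) *The outer terms.* Up to a constant, each of these vectors vanishes outside a set $S$ with $|S|\le\delta n$. Write $\mathcal N(F)=\log\det(1+FF^\dagger)$. This quantity is invariant under $F\to F^\dagger$ and does not increase on passing to a submatrix. For $d$ vanishing outside $S$,
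$$\phi(d)-2\log|\det H|=\mathcal N(\eta H_d^{-1})\ge\mathcal N\big(\eta(H^{-1})_{S^cS^c}\big).$$

Let $F$ be any matrix with $\|HF\|\le1$. The number $e^{\mathcal N(F)}$ is the Gram determinant of the rows of the block matrix $(1,F)$. Replacing the rows indexed by $S$ with the corresponding rows of $(H,HF)$ multiplies it by $|\det H_{SS}|^2$. The Gram determinant of the new rows alone is at most $\det(1+HH^\dagger)_{SS}\le\prod_{j\le|S|}(1+s_j(H)^2)$. By Fischer's inequality, deleting the rows $S$ of $F$ therefore lowers $\mathcal N(F)$ by at most $\mathrm{cost}(S)$.

Apply this to $F=\eta H^{-1}$. Then apply it, with $H^\dagger$ in place of $H$, to the adjoint of the remaining matrix. It follows that each outer term of (6) is at least $-2\varepsilon n$.

(b) *The middle term.* Let $h(\eta)=\mathrm{Tr}\,\eta^2(\eta^2+HH^\dagger)^{-1}$. Since
$$\partial_a\psi(0)=\eta^2\big[(\eta^2+HH^\dagger)^{-1}-(\eta^2+H^\dagger H)^{-1}\big]_{aa},$$
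convexity gives $\psi(d^0)\ge-(x_+-x_-)h(\eta)$.

Put $\Lambda=2(C_0+\log\frac1\eta)/\kappa+2\log\frac1\kappa$, and suppose that $x_+-x_->(\kappa^{-1}+2)\Lambda$. Then some interval $(x,x+\Lambda]$ with $x_-<x<x+\Lambda<x_+$ contains at most $\kappa n$ entries of $d$. The set $S=\{a:d_a>x\}$ satisfies $\delta n\le|S|\le(1-\delta)n$.

Consider the block of $H_{d^0}$ with rows $S^c$ and columns $\{b:d_b>x+\Lambda\}$. It arises from $H_{S^cS}$ by deleting at most $\kappa n$ columns, multiplying the rows by numbers $\ge1$, and multiplying the columns by numbers $\ge e^{\Lambda/2}$. So $H_{d^0}$ has at least $\kappa n$ singular values $\ge\kappa e^{\Lambda/2}$, and
$$\phi(d^0)\ge\kappa n(\Lambda+2\log\kappa)+2n\log\eta=2C_0n\ge\phi(0).$$
Whatever the value of $x_+-x_-$, one thus has $\psi(d^0)\ge-C_1h(\eta)\log\frac1\eta$ for $\eta\le\frac14$, with $C_1=C_1(\kappa,C_0)$.

(c) *Choice of $\eta$.* One has $\int_0^1h(\eta)\,d\eta/\eta=n(U_1-U_0)\le2C_0n$, whereas $\int_0d\eta/(\eta\log\frac1\eta)$ diverges. Hence there is $\eta_1>0$, depending only on the parameters, such that some $\eta\in[\eta_1,\min(\lambda^2,\varepsilon)]$ satisfies $C_1h(\eta)\log\frac1\eta\le\varepsilon n$.

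For this $\eta$, Eq. (6) gives $\inf\phi\ge2nU_{\eta_1}-5\varepsilon n$. Lemma 1 now yields (5). ∎

### C. Independent scalars

*Step 3: Polynomials at a random point.*

**Lemma 3.** Let $p\ne0$ be a polynomial of degree at most two in each of $n$ variables, and let the $\sigma_a$ be independent and satisfy (4). With $C=C(L)$:

(i) $\mathbb E|p(\sigma)|^{-1/4}\le C^n|a|^{-1/4}$ for every nonzero coefficient $a$ of $p$.

(ii) $\mathbb E\max_{\|\zeta\|_\infty\le\lambda}\log|p(\sigma+\zeta)|\le\mathbb E\log|p(\sigma)|+Cn\lambda^{1/4}$ for every $\lambda>0$.

*Proof.* By (4), $\mathbb E|\sigma_a-b|^{-1/2}\le2\sqrt L$ for every $b$.

(i) In one variable, write $p=a_0\prod_j(\sigma-b_j)$, with at most two factors. Every coefficient is at most $|a_0|\prod_j(1+|b_j|)$ in modulus. Moreover,
$$\frac{1+|b|}{|\sigma-b|}\le1+\frac{1+L}{|\sigma-b|}.$$
The Cauchy–Schwarz inequality proves the case $n=1$. The general case follows by integrating one variable at a time.

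(ii) The inequality $\log(1+x)\le\sqrt x$ gives
$$\log|\sigma_a+\zeta_a-b|-\log|\sigma_a-b|\le|\zeta_a|^{1/2}|\sigma_a-b|^{-1/2}.$$
Shifting one variable at a time, one finds for non-random $\zeta$
$$\mathbb E\log|p(\sigma+\zeta)|\le\mathbb E\log|p(\sigma)|+4n\sqrt{L\|\zeta\|_\infty}. \tag{7}$$
Only the second condition in (4) enters this bound.

Let $\theta_a$ be independent and uniform on the circle of radius $\sqrt\lambda$. They satisfy that condition with $L=\lambda^{-1/2}$. For fixed $\sigma$ and $\|\zeta\|_\infty\le\lambda$, subharmonicity and then (7) applied to $\theta$ give
$$\log|p(\sigma+\zeta)|\le\mathbb E_\theta\log|p(\sigma+\zeta+\theta)|\le\mathbb E_\theta\log|p(\sigma+\theta)|+4n\lambda^{1/4}.$$
The right-hand side does not involve $\zeta$. Take the maximum over $\zeta$, average over $\sigma$, and remove $\theta$ by a second use of (7). ∎

*Step 4: Proof of Theorem 4.* Suppose that a sequence of random matrices $H$ has the following three properties.

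(P1) $\sum_j\log^2(1+s_j(H)^2)\le Cn$ with probability one.

(P2) $\mathbb E|\det H_{SS}|^{-1/4}\le C^{|S|}$ for every $S$.

(P3) For every $\delta$ there is $\kappa$ such that $H$ is $(\delta,\kappa)$-irreducible with probability tending to one.

By (P1),
$$\sum_{j\le k}\log(1+s_j(H)^2)\le C\sqrt{kn}. \tag{8}$$
By (P2), the probability that $\log|\det H_{SS}|<-\varepsilon n/4$ for some $|S|\le\delta n$ is at most $(Ce/\delta)^{\delta n}e^{-\varepsilon n/16}$. For $\delta=\delta(\varepsilon)$ small, the condition on $\mathrm{cost}(S)$ in Proposition 2 thus holds with probability tending to one.

Property (P2) for the full index set gives $\mathbb P(U_0\le-x)\le C^ne^{-nx/4}$, and (8) gives $0\le U_1\le C$. Therefore:

$(\ast)$ *For all $\varepsilon,\lambda\in(0,\frac12)$ there is $\eta_1>0$ such that (5) holds with probability tending to one. Moreover, $U_1-U_0$ is uniformly integrable.*

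Now let $H=z-A-\mathrm{diag}\,\sigma$. Properties (P1) and (P3) follow from the hypotheses. Property (P2) is Lemma 3(i), since $\det H_{SS}$ has a coefficient $\pm1$.

By Lemma 3(ii), the nonnegative variable $\max_\zeta U_0(H+\mathrm{diag}\,\zeta)-U_0(H)$ has mean at most $C\lambda^{1/4}$. Together with $(\ast)$, this gives
$$\limsup_n\mathbb E[U_{\eta_1}-U_0]\le3\varepsilon+C\lambda^{1/4}.$$
Since $U_\eta$ increases with $\eta$, Eq. (1) follows. ∎

### D. The time-lagged estimator

Write $K=GD\,\mathrm{diag}(\xi)$, where $\xi_b=\sigma_{b-t}\overline{\sigma_b}$ for $b>t$ and $\xi_b=1$ otherwise. Two things remain to be done. Irreducibility has to be proved, and one has to deal with the fact that the link weights $\xi_b$ are not independent.

*Step 5: Shuffling produces irreducibility.*

**Lemma 4.** Assume (A2), (A3) and $t=o(T)$. For every $\delta>0$ there is $\kappa>0$ such that $GD$ is $(\delta,\kappa)$-irreducible with probability tending to one.

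*Proof.* Suppose that $S$ violates the definition. Put $I=\{b-t:b\in S,\ b>t\}$. Then $G_{S^cI}$ has fewer than $2\kappa T$ singular values $\ge\kappa$.

For $J=I\setminus S$, the matrix $G_{JJ}$ is a submatrix of $G_{S^cI}$. Since $0\le B\le G$ and $B\le1$, one gets $\sum_{a\in J}B_{aa}\le3\kappa T$. Hence
$$|J|\le\#\{a:B_{aa}<\sqrt\kappa\}+3\sqrt\kappa\,T.$$
Also $|S\setminus I|\le|J|+t$. By (A2), there is $\gamma\ge2\kappa$, tending to zero with $\kappa$, such that for large $T$
$$|S\triangle I|\le\gamma T .$$
The set $S$ can be reconstructed from $S\triangle I$, working backwards from the last date. So $S$ belongs to a non-random family of at most $(e/\gamma)^{\gamma T}$ sets.

The block $G_{S^cS}$ has at most $2\gamma T$ singular values $\ge\kappa$. Let $E$ be the coordinate projection onto $S$. As $G$ is Hermitian, $[G,E]$ has at most $4\gamma T$ such singular values. The same is true of
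$$[B,E]=(1+G)^{-1}[G,E](1+G)^{-1},$$
whose norm is at most one. Consequently,
$$\mathrm{cut}(S):=\sum_{a\notin S,\ b\in S}|B_{ab}|^2\le3\gamma T .$$

Now fix any $S$ with $\delta T\le|S|\le(1-\delta)T$. By (A3), the mean of $\mathrm{cut}(S)$ over $\Pi$ is
$$\frac{|S|(T-|S|)}{T(T-1)}\sum_{a\neq b}|B_{ab}|^2\ge c\delta T.$$
A transposition changes $\mathrm{cut}(S)$ by at most 2, because $\sum_b|B_{ab}|^2\le1$. By App. 4, $\mathbb P(\mathrm{cut}(S)\le c\delta T/2)\le e^{-c'\delta^2T}$.

Choose $\kappa$ so small that $3\gamma<c\delta/2$ and $\gamma\log(e/\gamma)<c'\delta^2$. A union bound over the family finishes the proof. ∎

*Step 6: From links to dates.* The next lemma replaces a small perturbation of the links by one that comes from a small perturbation of the $\sigma_a$.

**Lemma 5.** Let $Q(u)$ be affine in each $e^{u_b}$, $t<b\le T$. Let $s=\pm1$, $\|u\|_\infty\le\lambda$, and let $m\ge2$ be an integer with $m\lambda\le1$. Then there is $\tau\in\mathbb C^T$ with $\|\tau\|_\infty\le4m\lambda$ such that $u'_b=\tau_{b-t}+s\tau_b$ satisfies
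$$|Q(u')|\ge(17m)^{-2T/m}|Q(u)| .$$

*Proof.* List the indices $b>t$ as $b_1,b_2,\dots$, one residue class modulo $t$ after another, each in increasing order. Put $w_j=(-s)^ju_{b_j}$. If the equations $u_b=\tau_{b-t}+s\tau_b$ are solved with $\tau_1=\dots=\tau_t=0$, each $\tau_a$ is, up to sign, a sum of consecutive $w_j$. It therefore suffices to modify $w$ so that all its partial sums have modulus at most $2m\lambda$.

Put $\lambda_k=2^{-k}\lambda$. Call the intervals $((i-1)m^k,im^k]$ contained in the index range *$k$-blocks*. Initially each 0-block has a sum of modulus at most $\lambda_0$. At stage $k=1,2,\dots$, go through the $k$-blocks and change the last entry of each so that its sum becomes $0$ or $\lambda_k$, whichever gives the larger $|Q|$.

Before such a change, the block sum $x$ satisfies $|x|\le m\lambda_{k-1}=2m\lambda_k$. The old value of $Q$ equals $(1-\vartheta)Q_0+\vartheta Q_1$, where $Q_0,Q_1$ are the two candidate values and
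$$\vartheta=\frac{e^{\pm x}-1}{e^{\pm\lambda_k}-1},\qquad|\vartheta|\le8m .$$
So one change divides $|Q|$ by at most $17m$. There are at most $\sum_{k\ge1}T/m^k\le2T/m$ changes.

Finally, the expansion of $j$ in base $m$ splits $[1,j]$ into fewer than $m$ $k$-blocks for each $k$. None of these contains a multiple of $m^{k+1}$, so none is altered after stage $k$. The partial sum up to $j$ thus has modulus at most $m\sum_k\lambda_k=2m\lambda$. ∎

*Step 7: Proof of Theorem 1.* Let $H=z-K$, and in the case of phases let $W=\mathrm{diag}(|\sigma_a|)$, which is non-random. For fixed $\Pi$, define
$$p(\sigma)=\det(z-G\Sigma D\Sigma)\quad\text{(volatilities)},\qquad p(\sigma)=\det(z\Sigma W^{-1}-G\Sigma DW)\quad\text{(phases)}.$$
This polynomial has degree at most two in each variable, and $|p(\sigma)|=|\det H|$.

The principal minor on $S$ of the same matrix has modulus $|\det H_{SS}|$ and involves at most $2|S|$ variables. It has a coefficient of modulus at least $(|z|/L)^{|S|}$. For volatilities this is the constant term. For phases it is the coefficient of $\prod_{b\in S}\sigma_b$, since every other term of the expansion replaces some $\sigma_b$ by $\sigma_{b-t}$. Lemma 3(i) gives
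$$\mathbb E|\det H_{SS}|^{-1/4}\le(C|z|^{-1/4})^{|S|}, \tag{9}$$
which is (P2). Property (P1) follows from (A1) and $s_j(H)\le|z|+L^2s_j(G)$. Property (P3) follows from Lemma 4 and $|\xi_b|\ge L^{-2}$. Hence $(\ast)$ applies.

Put $Q(u)=\det(z-K\,\mathrm{diag}(e^u))$, which does not depend on $u_1,\dots,u_t$. If $e^{-u_b}=1+\zeta_b/z$, then $\det(H+\mathrm{diag}\,\zeta)=Q(u)\prod_be^{-u_b}$. Use $(\ast)$ with radius $\lambda|z|/2$, for small $\lambda$. With probability tending to one, there is $u$ with $\|u\|_\infty\le\lambda$ and
$$\tfrac1T\log|Q(u)|\ge U_{\eta_1}(H)-3\varepsilon-\lambda .$$

Apply Lemma 5 with $m=\lceil\lambda^{-1/2}\rceil$, taking $s=1$ for volatilities and $s=-1$ for phases. In both cases $|p(\sigma e^\tau)|\ge e^{-T\|\tau\|_\infty}|Q(u')|$. Therefore, with probability tending to one,
$$\max_{\|\zeta\|_\infty\le16L\sqrt\lambda}\tfrac1T\log|p(\sigma+\zeta)|\ \ge\ U_{\eta_1}(H)-3\varepsilon-C\sqrt\lambda\log\tfrac1\lambda .$$
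The left-hand side is at least $U_0(H)$. By Lemma 3(ii), it exceeds $U_0(H)$ by at most $C\lambda^{1/8}$ on average. With the uniform integrability in $(\ast)$,
$$\limsup_T\mathbb E[U_{\eta_1}(H)-U_0(H)]\le3\varepsilon+C\lambda^{1/8}.$$
Since $\varepsilon$ and $\lambda$ are arbitrary, Theorem 1 follows. ∎

## IV. The null spectrum

### A. Proof of Theorem 2

*Truncation.* Fix $\eta>0$. Replacing $G$ by $\min(G,M)$ changes $H$ by rank $k\le CT/\log^2M$. By interlacing and (8), this changes $U_\eta$ by at most $C_\eta\sqrt{k/T}$. In statements about $U_\eta$, one may therefore take $G$ bounded in norm.

*Self-averaging.* A transposition of dates, or a change of one $\sigma_a$, alters $H$ by bounded rank and hence $U_\eta$ by $O(1/T)$. By App. 4, $\mathbb E|U_\eta-\mathbb EU_\eta|\to0$.

*Rotational symmetry.* Consider a word in $G,Y,Y^\dagger$ with unequal numbers of $Y$ and $Y^\dagger$. In each nested expression of App. 2, the diagonal is at some point taken of a product of diagonal matrices and unequal numbers of $Y$ and $Y^\dagger$. Such a product has zero diagonal. So the normalized trace of the word tends to zero.

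It follows that, up to $o(1)$, the moments of $HH^\dagger$ depend on $z$ only through $|z|$. The same holds for $\mathbb EU_\eta$.

*Lag.* After a permutation of the dates, $D$ differs by rank less than $t$ from the delay matrix of lag one. For IID $\sigma_a$, the law of $(G,\Sigma)$ is invariant under this permutation. Then $\mathbb EU_\eta$ agrees up to $o(1)$ with its value at $t=1$.

*Removing the regulator.* By Theorem 1, the last three statements hold for $U_0$ at every $z\ne0$. By (8), (9) and Jensen's inequality,
$$\mathbb E|U_0(z-K)|\le C(1+|\log|z||).$$

Let $m_T$ be the average of $\mathbb E\mu_K$ over rotations, taken at $t=1$ in the IID case, and let $u_T$ be its potential. Dominated convergence, first in the angle and then in $z$, shows that $\mathbb E\int|U_0(z-K)-u_T(z)|\,d^2z\to0$ over every bounded set.

Taking Laplacians proves the claim for smooth compactly supported $\varphi$. Weyl's inequality and (A1) give $\int\log(1+|w|)\,d\mu_K\le C$. The measures are thus tight, and the claim extends to bounded continuous $\varphi$.

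If the singular value distributions converge to $\nu_z$, then $U_\eta\to\frac12\int\log(\eta^2+s^2)\,d\nu_z$ by (P1). Theorem 1 gives $U_0\to\int\log s\,d\nu_z$ in mean, and the same argument identifies the limit of $\mu_K$. ∎

### B. Proof of Theorem 3(i)

The second moment of the characteristic polynomial is used here as in Refs. [18, 19].

*Reduction to uniform permutations.* Put $\Gamma=X^\dagger X/T$, with eigenvalues $g_j$. The matrix $D$ is the matrix of a $T$-cycle with $t$ columns set to zero. Hence
$$\det(z-K)=\det(z-E\Gamma P_\pi),$$
where $\pi$ is a uniform $T$-cycle, $P_\pi e_b=e_{\pi(b)}$, and $E$ is one of the $\binom Tt$ coordinate projections of corank $t$. Let $\mathbb P_*$ and $\mathbb E_*$ refer to a uniform permutation $\pi$. Such a permutation is a $T$-cycle with probability $1/T$.

Fix a set $A$ of dates and an event $\mathcal E$ depending only on $|\pi A\cap A|$. For every matrix $F$ and $|z|=\rho$,
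$$\mathbb E_*1_{\mathcal E}|\det(z-FP_\pi)|^2\le4(T+1)^4\,\mathbb E_*1_{\mathcal E}\sum_I\rho^{2(T-|I|)}|\det F_{I,\pi I}|^2. \tag{10}$$

To see this, replace $\pi$ by $\pi\chi$, where $\chi$ is an independent uniform permutation preserving $A$. This changes neither the law of $\pi$ nor the event $\mathcal E$. Group the principal minors by the type $(k_1,k_2)=(|I\cap A|,|I\setminus A|)$.

Apart from a sign and a power of $z$, one type contributes $\mathrm{Tr}\,(O\varrho(\chi))$. Here $\varrho$ is the representation on $\wedge^{k_1}\mathbb C^A\otimes\wedge^{k_2}\mathbb C^{A^c}$, of dimension $n_0$, and $O$ is the matrix of the minors $\det(FP_\pi)_{IJ}$ with $I,J$ of that type. By App. 5, $\varrho$ is an orthogonal sum of at most four irreducible representations, each of dimension at least $n_0/T^2$. Schur orthogonality gives
$$\mathbb E_\chi|\mathrm{Tr}\,(O\varrho(\chi))|^2\le\frac{4T^2}{n_0}\sum_{I,J}|O_{IJ}|^2=4T^2\,\mathbb E_\chi\sum_I|\det F_{I,\pi\chi I}|^2 .$$
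There are at most $(T+1)^2$ types, so (10) follows by the Cauchy–Schwarz inequality.

*The second moment.* The minors of $E\Gamma$ are minors of $\Gamma$ or zero. By Jensen's formula and convexity, $e^{2T\bar U(\rho)}$ is at most the average of $|\det(z-K)|^2$ over $|z|=\rho$. Summing (10) over $E$ gives
$$\mathbb E\,1_{\mathcal E}e^{2T\bar U(\rho)}\le4(T+1)^5\binom Tt\sum_{k=0}^TZ_k, \tag{11}$$
$$Z_k=\rho^{2(T-k)}\binom Tk^{-1}\sum_{|I|=|J|=k}|\det\Gamma_{IJ}|^2\ \mathbb P_*(\mathcal E\mid\pi I=J).$$

Let $\Phi(\beta)=\frac1T\sum_j\log((1-\beta)\rho^2+\beta g_j^2)$. For $\beta=k/T$,
$$\binom Tk^{-1}\le(T+1)\beta^k(1-\beta)^{T-k}. \tag{12}$$
The sum of the $|\det\Gamma_{IJ}|^2$ is the $k$-th elementary symmetric function of the $g_j^2$. Hence
$$Z_k\le(T+1)e^{T\Phi(k/T)}. \tag{13}$$
Since $\max\Phi=2V_{\nu_T}(\rho)$, part (i) follows by taking $\mathcal E$ to be the sure event. ∎

### C. Proof of Theorem 3(ii)

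Label the leverages $\ell_b=\ell_b(y)$ in the unshuffled order. Their mean is the $\alpha$ of (3). Put $p_j=g_j^2/(y^2+g_j^2)$. These numbers have mean $\alpha$ and variance at least $v$, being the eigenvalues of a Hermitian matrix with diagonal $\ell_b$. In particular $\alpha(1-\alpha)\ge v$. By (3),
$$\Phi(\beta)-\Phi(\alpha)=\frac1T\sum_j\log\Big(1+(\beta-\alpha)\frac{p_j-\alpha}{\alpha(1-\alpha)}\Big)\le-c(\beta-\alpha)^2. \tag{14}$$

Choose
$$A=\{b:\ell_b>\alpha\},\qquad a=|A|/T,\qquad\mathcal E=\{|\pi A\cap A|\le(a^2+v^2/8)T\}.$$
By Hoeffding's inequality, $\mathbb P_*(\mathcal E^c)\le e^{-cT}$. For a uniform $T$-cycle this gives $\mathbb P(\mathcal E^c)\le Te^{-cT}$.

Consider the probability distribution
$$\omega(I,J)=\frac{y^{2(T-k)}|\det\Gamma_{IJ}|^2}{\det(y^2+\Gamma^2)},\qquad |I|=|J|=k .$$
By the Cauchy–Binet formula, each of $I$ and $J$ is a determinantal set with kernel $\Gamma^2(y^2+\Gamma^2)^{-1}$. The variables $x=|I\cap A|-ak$ and $x'=|J\cap A|-ak$ therefore have mean
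$$\sum_{b\in A}(\ell_b-\alpha)=\tfrac12\sum_b|\ell_b-\alpha|\ge vT/2.$$
By App. 4, both exceed $vT/4$ except with probability $Ce^{-cT}$.

In that case, given $\pi I=J$, the number $|\pi A\cap A|$ is a sum of two independent hypergeometric variables. Its mean is
$$a^2T+\frac{xx'\,T}{k(T-k)}\ge(a^2+v^2/4)T .$$
Hoeffding's inequality now gives
$$\sum_{I,J}\omega(I,J)\,\mathbb P_*(\mathcal E\mid\pi I=J)\le Ce^{-c_1T}. \tag{15}$$

Fix $\gamma>0$ with $\gamma^2/v\le c_1/2$. If $\beta=k/T$ satisfies $|\beta-\alpha|\le\gamma$, then
$$\beta^k(1-\beta)^{T-k}\le e^{T\gamma^2/v}\alpha^k(1-\alpha)^{T-k}.$$
Also, $\alpha^k((1-\alpha)\rho^2)^{T-k}|\det\Gamma_{IJ}|^2=e^{T\Phi(\alpha)}\omega(I,J)$. By (12) and (15), these $k$ satisfy
$$Z_k\le C(T+1)e^{T\Phi(\alpha)-c_1T/2}.$$
For the remaining $k$, Eqs. (13) and (14) give $Z_k\le(T+1)e^{T\Phi(\alpha)-c\gamma^2T}$.

Insert both bounds into (11), apply Markov's inequality, and add $\mathbb P(\mathcal E^c)$. ∎

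### D. Proof of Theorem 3(iii)

*Necessity.* For IID phases, $X\Pi\Sigma$ has the law of $X\Sigma\Pi$. The matrix $X\Sigma$ has the same leverages and the same $\nu_T$ as $X$. So part (ii) applies conditionally on $\Sigma$.

Suppose that $v_T(y)\ge v>0$ along a subsequence. The radii $\rho_T$ given by (3) converge to some $\rho>0$, and $V_{\nu_T}(\rho_T)\to V_\nu(\rho)$ by (A1). By part (ii), $\bar U(\rho)\le V_\nu(\rho)-c/2$ with probability tending to one.

On the other hand, $\mu_K\to\mu_\nu$ would imply $\bar U(\rho)\ge V_\nu(\rho)-o(1)$ in probability, because $\log\max(|w|,\rho)$ is continuous and bounded below. This is a contradiction.

*Sufficiency.* The constants and the functions $g^2/(y^2+g^2)$ span a dense subspace of $C[0,\infty]$, by uniqueness of the Stieltjes transform. So the condition $v_T(y)\to0$ for all $y$ implies
$$\frac1T\sum_a\Big|f(G)_{aa}-\int f\,d\nu\Big|^2\to0\qquad\text{for all }f\in C[0,\infty]. \tag{16}$$
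Take $f(g)=g/(1+g)$. Then (A2) holds because $\int f\,d\nu>0$. The quantity in (A3) tends to the variance of $f$ under $\nu$, which is positive. Thus Theorem 2 applies.

Now use App. 2 for $\min(G,M)$ and $Y$. By (16), the diagonal of any power of $\min(G,M)$ is asymptotically scalar. The diagonal of a word in $Y,Y^\dagger$ is zero if the word is unbalanced, and equals the identity up to rank $O(t)$ otherwise. Every nested diagonal may therefore be replaced by a normalized trace.

Consequently, the pair converges in $*$-moments to $(\min(g,M),u)$, where $g$ has law $\nu$ and $u$ is a Haar unitary free from $g$. Letting $M\to\infty$ by the rank inequality, the singular value distribution of $z-K$ converges to the law of $|z-gu|$. Theorem 2 and App. 3 identify the limit of $\mu_K$ as $\mu_\nu$. ∎

*Student returns.* Take white Gaussian residuals with $N/T\to r\in(0,\infty)$, multiplied by IID volatilities $\varsigma_a$ whose squares have the inverse gamma law. Include these in $X$ and put $\Sigma=1$. The Sherman–Morrison formula and concentration of Gaussian quadratic forms give
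$$B_{aa}=\frac{\varsigma_a^2\,b}{1+\varsigma_a^2\,b}+o(1)\quad\text{in probability},\qquad b=\tfrac1T\mathrm{Tr}(1+\mathbf c)^{-1},$$
with $b$ bounded away from zero. So (16) fails. By the necessity part, the master equation conjectured for this model in Ref. [1, Sec. III B 7, Version 2] is not the exact limit, although it fits the simulations reported there closely.

## V. Conclusions

### A. Summary

Two of the three Gaussian properties are general. Under (S) and (A1)–(A3), the spectrum of the TLCE at lags $o(T)$ is rotationally symmetric and, for IID scalars, independent of the lag. It may be computed from the regularized determinant.

The third property holds in general as an inequality. The equal-time formula bounds the radial potential of any shuffled data from above, and unequal leverages make the bound strict.

### B. Open problems

(i) Theorems 1 and 2 need a continuously distributed scalar at each date. Random signs, or a shuffle alone, are not covered. Neither is the estimator with indices taken modulo $T$.

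(ii) It is not decided here whether (A2) is necessary.

(iii) For unequal leverages, the limit is characterized only through singular values. Its explicit form for Lévy returns remains to be found.

## Appendix: Results quoted from the literature

*1. Stable polynomials* [20, 21]. A real polynomial is stable if it has no zero with all variables in the open upper half-plane. For $M_a\ge0$, the polynomial $\det(\sum_ax_aM_a)$ is stable or zero. This class is closed under identifying two variables, differentiating, and giving a variable a real value. If $a_0+a_1x+a_2x'+a_3xx'$ is real stable, then $a_0a_3\le a_1a_2$.

*2. Freeness over the diagonal* [22, Thm. 2.2 of the arXiv version]. Let $\Delta$ take the diagonal part of a matrix. Consider two independent families of random matrices, bounded in norm, one of which is invariant in law under conjugation by permutations. They are asymptotically free with respect to $\Delta$: the diagonal of an alternating product of $\Delta$-centred monomials tends to zero in mean, in every normalized Schatten norm. The monomials may have diagonal coefficients built from the two families by products and $\Delta$.

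By the usual centring induction, $\Delta$ of any word then equals, up to a vanishing error, a fixed linear combination of *nested expressions*. In each of these, every letter is used once, and every $\Delta$ acts on a product of diagonal matrices and letters from a single family. The combination is the one that computes mixed moments of free variables.

*3. The Haagerup–Larsen potential* [3; 4, Sec. 4]. Let $g\ge0$ have a law $\nu$ which is not a point mass and satisfies $\int\log(1+g)\,d\nu<\infty$. Let $u$ be a Haar unitary free from $g$. For $z\ne0$, the logarithm of the Fuglede–Kadison determinant of $z-gu$ equals

- $\log|z|$, if $|z|^2\ge\int g^2d\nu$;
- $\int\log g\,d\nu$, if $|z|^{-2}\ge\int g^{-2}d\nu$;
- $\frac12\log\alpha+\frac12\int\log(y^2+g^2)\,d\nu$ otherwise, with $\alpha$ and $y$ given by (3) at $\rho=|z|$.

These are the three cases of the maximum in (2), so the value is $V_\nu(|z|)$.

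*4. Concentration* [23–25]. Suppose that a function of a uniform permutation of $T$ objects and of $T$ independent variables changes by at most $C$ under a transposition or a change of one variable. Then it deviates from its mean by $x$, in a given direction, with probability at most $e^{-cx^2/T}$. The same bound holds for hypergeometric variables. It also holds for the number of points of a determinantal process with Hermitian kernel in a given set, since that number is distributed as a sum of independent Bernoulli variables.

*5. Exterior powers* [26, Prop. 3.12]. The representation $\wedge^k\mathbb C^m$ of the symmetric group is the sum of two irreducible ones, of dimensions $\binom{m-1}k$ and $\binom{m-1}{k-1}$. A summand of dimension zero is omitted.
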